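# Karhunen–Loève bases for Gaussian priors in Banach spaces: near-optimal distortion and non-existence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a centred Gaussian measure of full support on an infinite-dimensional separable real Banach space $X$. We construct independent coordinates in which the $X$-norm on the first $n$ basis vectors is a re-weighted Cameron–Martin norm, with non-increasing weights, up to a factor $40\Delta_n(2+\log_2\Delta_n)$. The same number bounds the $n$-th truncation operator on $X$. Here $\Delta_n\le\sqrt n$ is a constant of the space. On every $X$, and for the worst $\mu$, this is optimal up to the logarithm for infinitely many $n$. Every $\mu$ has a normalized Schauder basis with independent coordinates of non-increasing variance if and only if $X$ is isomorphic to a Hilbert space. If $X$ is not a weak Hilbert space, for instance $C[0,1]$ or $L^p$ with $p\neq2$, then some $\mu$ has no Schauder basis with independent coordinates in any order.

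## 1 Introduction

In the 2020 manuscript [18], Wacker set out to carry the theory of MAP estimators of Dashti, Law, Stuart, and Voss [4] from Hilbert to Banach spaces. He traced the difficulty to a lack of coordinates. In a Hilbert space, one basis diagonalizes both the ambient norm and the Cameron–Martin norm, and nothing comparable was available in a Banach space. As a substitute he used the decomposition of Bay and Croix [2], whose truncation operators are treated as contractions in the proofs of lemmata 6 and 9 of [18].

The existence of MAP estimators has since been established by Klebanov and Wacker [5] for diagonal priors on $\ell^p$, and by Lambley [7] on all separable Banach spaces. The first paper assumes that good coordinates exist, and the second does not need them. The question of how good the coordinates can be was left open. It matters beyond MAP estimation: truncation is the usual way to discretize a Gaussian prior, and its operator norm measures the stability of the posterior mean under noise-free linear observations.

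This manuscript answers the question for the worst prior on each Banach space, up to a logarithmic factor. It also shows that uniformly bounded truncations cannot be had in general, however the coordinates are chosen.

### 1.1 Karhunen–Loève systems

Throughout, $X$ is an infinite-dimensional separable real Banach space with norm $\|\cdot\|$. A *prior* is a centred Gaussian measure $\mu$ on $X$ with full support. Its Cameron–Martin space $(E,\langle\cdot,\cdot\rangle,|\cdot|_E)$ is densely and compactly embedded in $X$, see [3].

A *Karhunen–Loève (KL) system* is an orthonormal basis $(h_k)$ of $E$ such that each $\langle h_k,\cdot\rangle$ extends to a functional $h_k^*\in X^*$. The $h_k^*$ are then independent $N(0,1)$ variables, and $\|h_k\|\to0$. The truncations

$$P^nx=\sum_{k\le n}h_k^*(x)\,h_k$$

converge to $x$ for almost every $x$. We call the system

- *ordered* if $\|h_1\|\ge\|h_2\|\ge\cdots$, as is the case in [2];
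- *bounded* if $\sup_k\|h_k\|\,\|h_k^*\|<\infty$;
- a *KL basis* if $\sup_n\|P^n\|<\infty$.

Up to scaling, KL bases are exactly the Schauder bases of $X$ whose coordinates are independent under $\mu$. Every KL basis is bounded. The standard example outside Hilbert space is the Lévy–Ciesielski basis of Brownian motion.

On $E$ we have $|x|_E^2=\sum_k h_k^*(x)^2$. We say that the system has *distortion at most* $(D_n)$ if there are weights $\sigma_1\ge\sigma_2\ge\dots>0$ such that

$$\frac{\|P^nx\|^2}{D_n^2}\le\sum_{k\le n}\sigma_k^2\,h_k^*(x)^2\le\|x\|^2\qquad\text{for all }x\in X,\ n\in\mathbb N.\tag{1}$$

On the range of $P^n$, the $X$-norm is then a re-weighted $E$-norm up to the factor $D_n$. Moreover $\|P^n\|\le D_n$, and $\sum_k\sigma_k^2\le\int\|x\|^2d\mu<\infty$. In a Hilbert space the spectral theorem gives $D_n=1$.

### 1.2 How much distortion is unavoidable

Let $\mathcal Q$ be the set of non-negative quadratic forms $q$ on $X$ with $q(x)\le\|x\|^2$. For a finite-dimensional subspace $F$, let $\Delta(F)$ be the least $A$ such that some $q\in\mathcal Q$ satisfies $\|x\|^2\le A^2q(x)$ on $F$. Put

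$$\Delta_n=\sup_{\dim F\le n}\Delta(F).$$

John's theorem and the Hahn–Banach theorem give $1\le\Delta_n\le\sqrt n$, see [16]. By a theorem of Lewis [8], $\Delta_n\le n^{|1/2-1/p|}$ in $L^p$. We prove the following.

1. Every prior has a KL system of distortion at most $40\Delta_n(2+\log_2\Delta_n)$ (theorem 1).
2. Every $X$ carries a prior for which (1) forces $\limsup D_n/\Delta_n\ge1/3$ (theorem 2).
3. On $C[0,1]$, a non-decreasing sequence $(D_n)$ is attainable up to a constant for every prior if and only if $\sum D_n^{-2}<\infty$ (corollary 1). Some logarithmic loss in theorem 1 is therefore necessary.

### 1.3 When there is no basis

For a normed space $Z$ put

$$\Gamma_n(Z)=\sup\left\{|\det(\varphi_j(y_l))_{j,l\le n}|^{1/n}:\ \|y_l\|_Z\le1,\ \|\varphi_j\|_{Z^*}\le1\right\}.$$

By a theorem of Pisier [15], $X$ is a *weak Hilbert space* exactly when $\sup_n\Gamma_n(X)<\infty$, and we take this as the definition. Weak Hilbert spaces are reflexive and contain no copy of $\ell^p$ for $p\ne2$. This excludes $C[0,1]$, $c_0$, and the spaces $\ell^p$, $L^p$, $W^{s,p}$ with $p\ne2$. Our remaining results are these.

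4. Every prior on $X$ has an ordered KL basis if and only if $X$ is isomorphic to a Hilbert space. The same holds for unconditional KL bases (theorem 3).
5. If $X$ is not a weak Hilbert space, some prior has no bounded KL system, and hence no KL basis in any order (theorem 4).
6. The periodic squared-exponential priors have no KL basis in the supremum norm (theorem 5).

### 1.4 Earlier work and borrowed tools

Almost sure convergence holds for every orthonormal basis of $E$ [3, 17], and even for Parseval frames [10]. Kwapień and Szymański [6] showed that one can arrange $\sum\|h_k\|^2<\infty$, and Bay and Croix [2] gave a greedy construction. These results do not control $P^n$ on all of $X$. We know of no earlier bound of the form (1) that depends only on the space.

Theorem 4 should be compared with the theorem of Ovsepian and Pełczyński [13] that every separable Banach space has a fundamental, total and bounded biorthogonal system. Independence cannot be added to their conclusion. A link between bases in subquotients and weak Hilbert spaces was found, by random methods, by Mankiewicz and Tomczak-Jaegermann [11].

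Several of our tools are classical. Lemmata 1 and 2 are standard arguments from the theory of factorization through Hilbert space [16]. Maximal determinants are a familiar device in the theory of $s$-numbers [14]. The graph subspace in lemma 8 is taken from Lindenstrauss and Tzafriri [9]. The averaging over translations in theorem 5 is the usual proof of Faber-type theorems.

## 2 Construction of a system with small distortion

We will diagonalize a suitable form $q\in\mathcal Q$. The restriction of any such form to $E$ is compact, and we write $\lambda_1(q)\ge\lambda_2(q)\ge\cdots$ for its eigenvalues with respect to $|\cdot|_E^2$. The construction has three steps:

1. Extend a norm bound from a subspace of finite codimension to all of $E$.
2. For each $n$, choose that subspace so that the error term is controlled by an $n$-th eigenvalue.
3. Add up the resulting forms over several values of $n$.

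### 2.1 Norming by quadratic forms

The set $\mathcal Q$ is convex, and compact under pointwise convergence. For a finite family $\mathbf x=(x_1,\dots,x_N)$ in $X$ put

$$\tau(\mathbf x)=\max_{q\in\mathcal Q}\sum_iq(x_i).$$

**Lemma 1** (Choosing one form for all vectors). *Let $V\subset X$ be a linear subspace, and let $p:V\to\mathbb R$ satisfy $p(tx)=t^2p(x)$. If $\sum_ip(x_i)\le A^2\tau(\mathbf x)$ for every finite family in $V$, then $p\le A^2q$ on $V$ for some $q\in\mathcal Q$.*

*Proof.* By compactness it suffices to obtain the inequality at finitely many points $x_1,\dots,x_N$. Suppose that the compact convex set $\{(A^2q(x_i)-p(x_i))_i:q\in\mathcal Q\}$ misses $[0,\infty)^N$. Separation gives $t_i\ge0$ such that $\sum_it_i(A^2q(x_i)-p(x_i))<0$ for all $q$. This contradicts the assumption for the family $(\sqrt{t_i}\,x_i)$. $\square$

For an orthogonal projection $\Pi$ on $\mathbb R^N$, write $(\Pi\mathbf x)_i=\sum_j\Pi_{ij}x_j$. Every quadratic form $q$ on the span of the $x_i$ satisfies

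$$\sum_iq((\Pi\mathbf x)_i)+\sum_iq(x_i-(\Pi\mathbf x)_i)=\sum_iq(x_i).\tag{2}$$

If $\Pi$ has rank at most $m$, the vectors $(\Pi\mathbf x)_i$ span at most $m$ dimensions. The definition of $\Delta_m$ and (2) then give

$$\sum_i\|(\Pi\mathbf x)_i\|^2\le\Delta_m^2\,\tau(\mathbf x).\tag{3}$$

**Lemma 2** (Subadditivity). *We have $\Delta_{m+n}\le\Delta_m+\Delta_n$.*

*Proof.* Let $\mathbf x$ be a family in a subspace of dimension at most $m+n$. The space $\{(\varphi(x_i))_i:\varphi\in X^*\}\subset\mathbb R^N$ has dimension at most $m+n$. Write the orthogonal projection onto it as a sum $\Pi_1+\Pi_2$ of orthogonal projections of ranks at most $m$ and $n$. Then $\mathbf x=\Pi_1\mathbf x+\Pi_2\mathbf x$, so (3) gives $\sum_i\|x_i\|^2\le(\Delta_m+\Delta_n)^2\tau(\mathbf x)$. Now apply lemma 1. $\square$

### 2.2 Bounding the $X$-norm at one scale

**Lemma 3** (Extension of a norm bound). *Let $\varphi_1,\dots,\varphi_m\in X^*$. Suppose that $\|h\|\le c|h|_E$ for all $h\in E$ in their common kernel. Then there is $q\in\mathcal Q$ with*

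$$\|h\|^2\le2\Delta_m^2\,q(h)+2c^2|h|_E^2\qquad\text{for all }h\in E.$$

*Proof.* Let $\mathbf x$ be a finite family in $E$. Let $\Pi$ be the orthogonal projection onto the span of the $m$ vectors $(\varphi_j(x_i))_i$. Each $x_i-(\Pi\mathbf x)_i$ lies in the common kernel. Using (3), and (2) for the form $|\cdot|_E^2$, we get

$$\sum_i\|x_i\|^2\le2\Delta_m^2\tau(\mathbf x)+2c^2\sum_i|x_i|_E^2.$$

Apply lemma 1 with $p(h)=\|h\|^2-2c^2|h|_E^2$. $\square$

Note that we project the family and not the individual vectors. This is what keeps the factor $\Delta_m$ out of the second term.

**Lemma 4** (Norm bound at scale $n$). *For every $n$ there is $q_n\in\mathcal Q$ such that*

$$\|h\|^2\le64\,\Delta_n^2\left(q_n(h)+2\lambda_n(q_n)\,|h|_E^2\right)\qquad\text{for all }h\in E.$$

*Proof.* Let $R:X^*\to E$ be the adjoint of the embedding, so that $\varphi(h)=\langle R\varphi,h\rangle$. It is injective and maps the dual unit ball onto a compact set. We can therefore choose $\varphi_1,\dots,\varphi_{4n}$ in that ball which maximize the determinant of the Gram matrix $G=(\langle R\varphi_i,R\varphi_j\rangle)$. Let $\kappa_1\ge\dots\ge\kappa_{4n}>0$ be the eigenvalues of $G$, and put $c^2=2\kappa_{2n}$.

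Since $\operatorname{tr}G^{-1}\ge2n/\kappa_{2n}$, there is an index $i$ with $(G^{-1})_{ii}\ge c^{-2}$. Let $V_i$ be the span of the $R\varphi_j$ with $j\ne i$. By maximality, every $\varphi$ in the dual unit ball satisfies

$$\operatorname{dist}_E(R\varphi,V_i)^2\le\operatorname{dist}_E(R\varphi_i,V_i)^2=\frac1{(G^{-1})_{ii}}\le c^2.$$

Hence $\|h\|\le c|h|_E$ on the common kernel of the $\varphi_j$. Lemmata 2 and 3 give $q'\in\mathcal Q$ with

$$\|h\|^2\le32\Delta_n^2\,q'(h)+2c^2|h|_E^2\qquad\text{for all }h\in E.\tag{4}$$

Next we bound $c$ by an eigenvalue. The form $s(h)=\sum_j\varphi_j(h)^2$ on $E$ has the non-zero eigenvalues $\kappa_j$. Thus $s\ge\frac12c^2|\cdot|_E^2$ on some subspace $V\subset E$ of dimension $2n$.

Choose $q''\in\mathcal Q$ with $\|h\|^2\le\Delta_{2n}^2q''(h)$ on $V$. Each $\varphi_j$ has norm at most $\Delta_{2n}$ on the Euclidean space $(V,q'')$. The trace of $s$ on this space is therefore at most $4n\Delta_{2n}^2$, and its $n$ smallest eigenvalues are at most $4\Delta_{2n}^2\le16\Delta_n^2$. On the span of the corresponding eigenvectors,

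$$\tfrac12c^2|h|_E^2\le s(h)\le16\Delta_n^2\,q''(h).$$

The min-max principle gives $c^2\le32\Delta_n^2\lambda_n(q'')$.

Finally put $q_n=(q'+q'')/2$. Then $q'\le2q_n$ and $\lambda_n(q'')\le2\lambda_n(q_n)$, and the claim follows from (4). $\square$

### 2.3 Combining the scales

Write $\Delta_\infty=\sup_n\Delta_n$. If this number is finite, compactness of $\mathcal Q$ gives $q_\infty\in\mathcal Q$ with $\|x\|^2\le\Delta_\infty^2q_\infty(x)$ on all of $X$.

**Lemma 5** (Several scales at once). *For $j\ge1$, let $N_j\in\mathbb N\cup\{\infty\}$ satisfy $\Delta_{N_j}<\infty$, and let $\theta_j>0$ satisfy $\sum_j\theta_j\le1$. Then there are a KL system and non-increasing weights such that (1) holds with $D_n=20\Delta_{N_j}\theta_j^{-1/2}$ whenever $n\le N_j$.*

*Proof.* Take functionals $\psi_i$ of norm one which separate the points of $X$, and put

$$q=\frac12\sum_{i\ge1}2^{-i}\psi_i^2+\frac12\sum_{j\ge1}\theta_j\,q_{N_j}.$$

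This form is positive definite and belongs to $\mathcal Q$. Let $(h_k)$ be an orthonormal basis of $E$ consisting of eigenvectors of $q$, with eigenvalues $\sigma_k^2=\lambda_k(q)>0$.

Write $q(\cdot,\cdot)$ for the associated inner product. The functional $h_k^*=\sigma_k^{-2}q(h_k,\cdot)$ is continuous on $X$ and extends $\langle h_k,\cdot\rangle$. So $(h_k)$ is a KL system, and $P^n$ is a $q$-orthogonal projection. This gives the right inequality in (1):

$$\sum_{k\le n}\sigma_k^2h_k^*(x)^2=q(P^nx)\le q(x)\le\|x\|^2.$$

Now let $n\le N=N_j$ and $h=P^nx$. If $N<\infty$, then $\lambda_N(q)|h|_E^2\le q(h)$. Since $q_N\le2q/\theta_j$, lemma 4 gives

$$\|h\|^2\le\frac{128\Delta_N^2}{\theta_j}\left(q(h)+2\lambda_N(q)|h|_E^2\right)\le\frac{384\Delta_N^2}{\theta_j}\,q(h).$$

If $N=\infty$, the same bound follows directly from the choice of $q_\infty$. $\square$

**Theorem 1** (Existence). *Every prior on $X$ has a KL system of distortion at most*

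$$D_n=40\,\Delta_n\,(2+\log_2\Delta_n).$$

*In particular, one can achieve $D_n=O(\sqrt n\log n)$ on every $X$, and $D_n=O(n^{|1/2-1/p|}\log n)$ on $L^p$.*

*Proof.* Apply lemma 5 with $N_j=\sup\{n:\Delta_n<2^j\}$ and $\theta_j=1/(j(j+1))$. Given $n$, take $j=1+\lfloor\log_2\Delta_n\rfloor$. Then $n\le N_j$ and $\Delta_{N_j}\le2^j\le2\Delta_n$. Also $\theta_j^{-1/2}\le j+1\le2+\log_2\Delta_n$. $\square$

## 3 Priors without good coordinates

A *flag* in $X$ is a chain of subspaces $\{0\}=F_0\subset F_1\subset\cdots$ with $\dim F_n=n$ and dense union. The lower bounds rest on two facts:

1. For every flag there is a prior whose well-behaved KL systems all follow that flag closely.
2. In a space that is not close to a Hilbert space, some flags cannot be followed by any well-behaved system.

We always build flags in stages. At each stage we enlarge the current subspace as required, filling in the intermediate dimensions. We then add the first vector of a fixed dense sequence which is not yet included, so that the union is dense.

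### 3.1 The prior attached to a flag

Choose unit vectors $e_n\in F_n\setminus F_{n-1}$ and non-decreasing numbers $L_n\ge2^n$ such that

$$\sum_{i\le n}|t_i|\le L_n\Big\|\sum_{i\le n}t_ie_i\Big\|\qquad\text{for all }t\in\mathbb R^n.\tag{5}$$

We are free to enlarge the $L_n$. Put

$$\varepsilon_0=1,\qquad\varepsilon_n=\varepsilon_{n-1}L_n^{-12},\qquad g_n=\varepsilon_ne_n.$$

Note that $\sum_{i\ge n}\varepsilon_i\le2\varepsilon_n$. The *attached prior* is the law of $\sum_n\xi_ng_n$, where the $\xi_n$ are independent $N(0,1)$ variables.

If $h=\sum_it_ig_i$ with $\sum_it_i^2\le1$, then (5) gives

$$\varepsilon_n\sum_{i\le n}|t_i|\le L_n\left(\|h\|+2\varepsilon_{n+1}\right).\tag{6}$$

Letting $n\to\infty$, we see that $h=0$ implies $t=0$. By [17, theorem 4.2], $(g_n)$ is therefore an orthonormal basis of $E$. The measure has full support because $E$ contains every $F_n$.

**Lemma 6** (Truncations follow the flag). *Suppose that a KL system of the attached prior either*

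*(a) has distortion at most $(D_n)$ with $D_n=O(L_n)$, or*

*(b) is an ordered KL basis.*

*Then $\|x-P^nx\|\le2L_n^{-9}\|x\|$ for all large $n$ and all $x\in F_n$.*

*Proof.* Given $k$, choose $h\in\operatorname{span}(h_1,\dots,h_k)$ with $|h|_E=1$ which is orthogonal to $g_1,\dots,g_{k-1}$. Then $\|h\|\le2\varepsilon_k$.

In case (a), inequality (1) gives $\sigma_k\le\|h\|$ and $\|h_k\|\le D_k\sigma_k$. Hence $\|h_k\|\le2D_k\varepsilon_k$.

In case (b), some $j\le k$ has $|h_j^*(h)|\ge k^{-1/2}$. Hence

$$\|h_k\|\le\|h_j\|\le\sqrt k\,\|(P^j-P^{j-1})h\|=O(\sqrt k\,\varepsilon_k).$$

In both cases $\|h_k\|\le L_k^2\varepsilon_k=L_k^{-10}\varepsilon_{k-1}$ for large $k$. For large $n$ and $i\le n$, expanding $g_i$ in the basis $(h_k)$ now gives

$$\|e_i-P^ne_i\|\le\varepsilon_n^{-1}\sum_{k>n}\|h_k\|\le2L_n^{-10}.$$

The claim follows from (5). $\square$

In case (a), the form $q=\sum_k\sigma_k^2(h_k^*)^2$ belongs to $\mathcal Q$. The lemma then shows that

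$$(1-2L_n^{-9})\,\|x\|\le D_n\sqrt{q(x)}\qquad\text{for all large }n\text{ and all }x\in F_n.\tag{7}$$

**Theorem 2** (Optimality). *Every $X$ carries a prior with the following property: if one of its KL systems has distortion at most $(D_n)$, then $\limsup_nD_n/\Delta_n\ge1/3$.*

*Proof.* Suppose that the flag has been built up to $F_m$, where $m\ge1$. Choose $V$ of dimension at most $m$ with $\Delta(V)\ge\frac23\Delta_m$, and continue up to $F_N=F_m+V$. Since $N\le2m$, lemma 2 gives

$$\Delta(F_N)\ge\Delta(V)\ge\Delta_N/3.$$

We obtain a flag for which this holds for infinitely many $N$.

Consider the attached prior. If the conclusion failed, we would have $D_n=O(\sqrt n)$. Then (7) would give $D_n\ge(1-o(1))\Delta(F_n)$, a contradiction. $\square$

**Corollary 1** (The exact answer on $C[0,1]$). *Let $(D_n)$ be positive and non-decreasing. Every prior on $C[0,1]$ has a KL system of distortion $O(D_n)$ if and only if $\sum_nD_n^{-2}<\infty$.*

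*Proof.* Suppose that the series converges. By Cauchy condensation, the numbers $\theta_j=c\,2^jD_{2^{j-1}}^{-2}$ have sum one for some $c>0$. Apply lemma 5 with $N_j=2^j$. For $2^{j-1}\le n\le2^j$, it gives distortion at most $20c^{-1/2}D_n$.

Conversely, take functions $b_k$ of norm one with disjoint supports. Choose a flag with $b_k\in F_{2k}$, and choose $L_n\ge D_n$. If the attached prior has a system of distortion $O(D_n)$, then (7) gives $q\in\mathcal Q$ and $c>0$ with $q(b_k)\ge cD_{2k}^{-2}$ for large $k$. Averaging over independent random signs, we find

$$\sum_{k\le N}q(b_k)=\mathbb E\,q\Big(\sum_{k\le N}\pm b_k\Big)\le1.$$

Hence $\sum_kD_{2k}^{-2}<\infty$, which suffices by monotonicity. $\square$

For the next result we use the theorem of Lindenstrauss and Tzafriri [9] in its finite-dimensional form, see also [1]. If all finite-dimensional subspaces of $X$ are ranges of uniformly bounded projections, then $X$ is isomorphic to a Hilbert space.

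**Theorem 3** (A characterization of Hilbert space). *The following are equivalent:*

*(i) $X$ is isomorphic to a Hilbert space.*

*(ii) Every prior on $X$ has an unconditional KL basis.*

*(iii) Every prior on $X$ has an ordered KL basis.*

*Proof.* The spectral theorem shows that (i) implies (ii). Since $\|h_k\|\to0$, an unconditional KL basis can be rearranged into an ordered one. So (ii) implies (iii).

Suppose that (i) fails and that a flag has been built up to $F_m$. Choose a finite-dimensional $V$ such that every projection of $X$ onto $V$ has norm at least $m(m+1)$. The space $V$ has codimension at most $m$ in $F_m+V$. Lifting an Auerbach basis of the quotient gives a projection of $F_m+V$ onto $V$ of norm at most $m+1$. Every projection of $X$ onto $F_m+V$ therefore has norm at least $m$. We continue the flag through $F_m+V$ and repeat.

Suppose that the attached prior has an ordered KL basis. By lemma 6, for large $n$ the operator $P^n$ maps $F_n$ bijectively onto $P^nX$, with an inverse of norm at most $2$. Then $(P^n|_{F_n})^{-1}P^n$ is a projection onto $F_n$ of norm at most $2\sup_k\|P^k\|$. This contradicts the choice of the flag. $\square$

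In particular, on every space not isomorphic to a Hilbert space, the truncations of [2] are unbounded for some prior.

### 3.2 Systems in arbitrary order

The last proof depends on the order of the basis. To remove this dependence we need an obstruction which involves the vectors $h_k$ one at a time.

Let $W$ be a finite-dimensional normed space with a flag $\{0\}=W_0\subset\dots\subset W_N=W$, where $\dim W_l=l$. A *$K$-adapted system* is a biorthogonal system $(w_l,w_l^*)_{l\le N}$ such that

$$w_l\in W_l,\qquad w_l^*|_{W_{l-1}}=0,\qquad\|w_l\|\,\|w_l^*\|\le K.$$

In a Euclidean space, Gram–Schmidt orthogonalization produces one with $K=1$.

**Lemma 7** (Bounded systems follow the flag). *Let $(m_j,M_j]$ be disjoint intervals of integers, on each of which $L_n$ is constant. Suppose that the attached prior has a KL system with $\|h_k\|\,\|h_k^*\|\le K$ for all $k$. Then for all large $j$, the quotient $F_{M_j}/F_{m_j}$ with its induced flag has a $2K$-adapted system.*

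*Proof.* Note that $K\ge1$. Put $u_{ki}=\langle h_k,g_i\rangle=\varepsilon_ih_k^*(e_i)$. The rows and columns of this matrix are unit vectors in $\ell^2$.

We first show that every late column has a dominant entry. The numbers $r_n=\varepsilon_nL_n^6=\varepsilon_{n-1}L_n^{-6}$ decrease to zero, and $\|h_k\|\le2\varepsilon_1\le r_1$. Say that $k$ has *level* $n$ if $r_{n+1}<\|h_k\|\le r_n$.

Let $k$ have level $n$. For $i<n$, inequality (6) with index $n-1$ gives $|u_{ki}|\le2L_n^{-5}$. For $i>n$, we have $|u_{ki}|\le K\varepsilon_i/\|h_k\|\le K\varepsilon_i/r_i=KL_i^{-6}$. Thus

$$|u_{ki}|\le2K\,L_{\max(i,n)}^{-5}\qquad\text{for }i\ne n.\tag{8}$$

Put $\eta_n=4K^2\sum_{i\ne n}L_{\max(i,n)}^{-10}$, which tends to zero. By (8), $u_{kn}^2\ge1-\eta_n$. For large $n$ this exceeds $1/2$, so at most one index has level $n$. Each level is finite because $\|h_k\|\to0$. Hence all levels have at most $B$ elements, for some $B$.

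If no index had level $n$, then (8) would give $1=\sum_ku_{kn}^2\le B\eta_n$. So for each large $n$ there is exactly one index $k(n)$ of level $n$.

Now fix a late interval $(m,M]$, and let $L\ge M$ be the value of $L_n$ on it. The constants in $O(\cdot)$ below depend only on $K$. For $m<n\le M$ put

$$x_n=h_{k(n)}/\varepsilon_n,\qquad x_n^*=\varepsilon_nh_{k(n)}^*.$$

This is a biorthogonal system with $\|x_n\|\,\|x_n^*\|\le K$. Since $u_{k(n)n}^2>1/2$, we have $\|x_n^*\|\ge1/2$, and (6) gives $\|x_n\|\ge1/(2L)$. Therefore

$$\|x_n\|\le2K,\qquad\|x_n^*\|\le2KL.$$

We next make the system exactly triangular. The vector $y_n=\varepsilon_n^{-1}\sum_{i\le n}u_{k(n)i}\,g_i$ lies in $F_n$, and $\|y_n-x_n\|\le2L^{-12}$. Define $y_n^*$ on $F_M$ by $y_n^*(e_i)=0$ for $i<n$ and $y_n^*(e_i)=x_n^*(e_i)$ for $n\le i\le M$. For $i<n$ we have $|x_n^*(e_i)|\le\varepsilon_n/\varepsilon_i\le L^{-12}$. By (5), $y_n^*$ is therefore within $L^{-11}$ of the restriction of $x_n^*$ to $F_M$.

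The matrix $S=(y_n^*(y_l))_{m<n,l\le M}$ is upper triangular, has size at most $L$, and differs from the identity by $O(L^{-11})$ in each entry. For large $L$ it is invertible, and the vectors $z_l=\sum_n(S^{-1})_{nl}\,y_n$ satisfy

$$z_l\in F_l,\qquad y_n^*(z_l)=\delta_{nl},\qquad\|z_l-x_l\|=O(L^{-10}).$$

It follows that $\|z_l\|\,\|y_l^*\|\le K+O(L^{-9})\le2K$. All $y_l^*$ vanish on $F_m$, so the system passes to $F_M/F_m$ with no increase in norms. $\square$

### 3.3 A flag without adapted systems

**Lemma 8** (The determinant obstruction). *Let $Z$ be an infinite-dimensional Banach space with $\sup_n\Gamma_n(Z)=\infty$, and let $K\ge1$. Then some finite-dimensional subspace of $Z$ has a flag with no $K$-adapted system.*

The idea is to place a subspace with a large determinant next to a Euclidean subspace, and to lead the flag through a graph between the two. Biorthogonality then cancels the leading term of the determinant.

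*Proof.* Choose a finite-dimensional $Z_0\subset Z$ such that

$$\Gamma:=\max_k\Gamma_k(Z_0)>(1728K^2)^2.$$

Let the maximum be attained by $y_1,\dots,y_n$ and $\varphi_1,\dots,\varphi_n$. Put $Y=\operatorname{span}(y_l)$ and $\Phi=(\varphi_j(y_l))$, so that $|\det\Phi|=\Gamma^n$. Maximality has two consequences.

(A) For vectors in the unit ball of $Y$, every minor of their coordinate matrix in the basis $(y_l)$ is at most $1$ in absolute value. Otherwise, substituting the vectors concerned for the corresponding $y_l$ would increase $|\det\Phi|$.

(B) For functionals $\psi_j$ in the unit ball of $Y^*$, every $k\times k$ minor of $(\psi_j(y_l))$ is at most $\Gamma^k$ in absolute value. This follows by extending the $\psi_j$ to $Z_0$.

Take finitely many functionals of norm one on $Z$ whose maximum modulus is at least $\|y\|/2$ at each $y\in Y$. By Dvoretzky's theorem [1], their common kernel contains vectors $u_1,\dots,u_n$ with

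$$|t|_2\le\Big\|\sum_lt_lu_l\Big\|\le2|t|_2\qquad\text{for all }t\in\mathbb R^n.$$

Put $W=Y\oplus\operatorname{span}(u_l)$. The projections onto the two summands have norms at most $2$ and $3$. We write vectors of $W$ as pairs of coordinate columns, and functionals as pairs of rows.

With $A=\sqrt\Gamma$, define a flag by

$$W_j=\{(v,Av):(\Phi v)_i=0\text{ for }i>j\},\qquad W_{n+l}=W_n+\operatorname{span}(y_1,\dots,y_l),$$

where $1\le j,l\le n$. Suppose that it has a $K$-adapted system. We normalize the two halves of this system separately.

For $j\le n$, scale $w_j=(v_j,Av_j)$ so that $(\Phi v_j)_j=1$. Then $\|w_j\|\ge1/2$, so $w_j^*=(\alpha_j,\beta_j)$ has norm at most $2K$. Let $V$ be the matrix with columns $v_j$, and let $\alpha,\beta$ be the matrices with rows $\alpha_j,\beta_j$. The matrix $\Phi V$ is triangular with unit diagonal, and $(\alpha+A\beta)V=I$. Hence

$$|\det(\alpha+A\beta)|=\Gamma^n.$$

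For $l\le n$, scale $w_{n+l}=(a_l,b_l)$ so that $w_{n+l}-y_l\in W_{n+l-1}$. Then $w_{n+l}^*(y_l)=1$, so $\|w_{n+l}\|\le K$. Let $a,b$ be the matrices with columns $a_l,b_l$. The matrix $a-b/A$ is triangular with unit diagonal, because the map $(s,t)\mapsto s-t/A$ vanishes on $W_n$.

Biorthogonality between the two halves says that $\alpha a+\beta b=0$. Therefore

$$(\alpha+A\beta)\Big(a-\frac bA\Big)=\begin{pmatrix}\beta&\beta&\alpha/\Gamma\end{pmatrix}\begin{pmatrix}-2b\\Aa\\-Ab\end{pmatrix}.\tag{9}$$

The left side has determinant $\pm\Gamma^n$. We now estimate the right side.

The rows of $\beta$ have Euclidean length at most $4K$, and the columns of $b$ have length at most $3K$. The rows of $\alpha$ have norm at most $2K$ in $Y^*$, and the columns of $a$ have norm at most $2K$ in $Y$. By Hadamard's inequality, (A) and (B), the $k\times k$ minors of each block in the first factor are at most $(4K)^k$. Those of each block in the second factor are at most $(6AK)^k$.

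By Laplace expansion along the three blocks, the $n\times n$ minors of the two factors are at most $(12K)^n$ and $(18AK)^n$. The Cauchy–Binet formula for (9) has at most $8^n$ terms. Thus $\Gamma\le1728K^2\sqrt\Gamma$, contrary to the choice of $\Gamma$. $\square$

**Theorem 4** (Non-existence in any order). *If $X$ is not a weak Hilbert space, then it carries a prior for which every KL system satisfies*

$$\sup_k\|h_k\|\,\|h_k^*\|=\infty.$$

*No Schauder basis of $X$ has independent coordinates under this prior.*

*Proof.* We first check that $\sup_n\Gamma_n(X/F)=\infty$ for every finite-dimensional $F$. Suppose not. Since $X$ is isomorphic to $F\oplus X/F$, every matrix in the definition of $\Gamma_n(X)$ would be a sum of two matrices whose $k\times k$ minors are at most $C^k$, with $C$ independent of $n$. Laplace expansion would give $\Gamma_n(X)\le4C$, contrary to the assumption.

At stage $j$, let the flag be built up to $F_{m_j}$. Lemma 8 provides a subspace of $X/F_{m_j}$ with a flag that has no $j$-adapted system. Continue the flag of $X$ with the preimages of these subspaces, and call the last one $F_{M_j}$.

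Choose $L_n$ constant on each $(m_j,M_j]$. By lemma 7, the attached prior has no bounded KL system. $\square$

If $\ell^2(X)$ is a weak Hilbert space, then $X$ is isomorphic to a Hilbert space [15]. Theorem 4 therefore gives a characterization with no condition on the order: *$X$ is isomorphic to a Hilbert space if and only if every prior on $\ell^2(X)$ has a KL basis.*

### 3.4 A standard prior without a basis

The priors above were built for the purpose, but a KL basis can also fail to exist for priors in everyday use. On the circle $\mathbb T$, consider the stationary covariance

$$\sum_{n\in\mathbb Z}s_{|n|}e^{in(t-t')},\qquad0<s_{n+1}\le\frac{B\,s_n}{n+1}\quad(n\ge0).\tag{10}$$

This class contains the periodized Gaussian kernel, where $s_n=e^{-cn^2}$ with $c>0$. It also contains the kernel $\exp(\kappa\cos(t-t'))$ with $\kappa>0$, for which one can take $B=\kappa/2$.

We use the following consequence of the McGehee–Pigno–Smith inequality [12]. A trigonometric polynomial with $M$ non-zero coefficients, all of modulus at least one, has $L^1$-norm at least an absolute positive constant times $\log M$.

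**Theorem 5** (Smooth stationary priors). *Let $\mu$ be the prior on $C(\mathbb T)$ with covariance (10). Let $P$ be a bounded operator of rank $N\ge1$ on $C(\mathbb T)$ which restricts to an orthogonal projection of $E$. Then $\|P\|\ge c\log N$, where $c>0$ depends only on $B$. In particular, $\mu$ has no KL basis.*

*Proof.* Put $K=\|P\|\ge1$, and let $C,C'$ denote constants depending only on $B$. After complexification, the functions $g_n=s_{|n|}^{1/2}e^{int}$ form an orthonormal basis of $E$. The matrix $p_{mn}=\langle Pg_n,g_m\rangle$ is Hermitian.

The $m$-th Fourier coefficient of $Pg_n$ is $p_{mn}s_{|m|}^{1/2}$. Hence $|p_{mn}|\le2K(s_{|n|}/s_{|m|})^{1/2}$, and the same bound holds with $m$ and $n$ exchanged. Summing the smaller of the two bounds with the help of (10), we get

$$\sum_{|m|\ne|n|}|p_{mn}|\le CK|n|^{-1/2}\qquad(n\ne0).\tag{11}$$

Let $A_n$ be the $2\times2$ block indexed by $\pm n$. It satisfies $0\le A_n\le I$, and its trace is $2p_{nn}$ because $P$ is real. From $P^2=P$ and (11) we obtain $\operatorname{tr}(A_n-A_n^2)\le CK^2/|n|$. An integer $z_n$ nearest to $2p_{nn}$ therefore satisfies

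$$|2p_{nn}-z_n|\le\min(1,CK^2/|n|),\qquad\text{so that}\qquad\sum_n|2p_{nn}-z_n|^2\le CK^2.$$

The set $S=\{n:z_n\ne0\}$ is finite, since $\sum_np_{nn}=N$.

Averaging the conjugates of $P$ by translations gives convolution with $\sum_np_{nn}e^{int}$. This function thus has $L^1$-norm at most $K$, for normalized Lebesgue measure. Consequently $\|\sum_nz_ne^{int}\|_{L^1}\le CK$, and $|S|\le e^{CK}$.

For $n\notin S$ with $n\ne0$, we have $|p_{nn}|+|p_{-n,n}|\le2p_{nn}\le CK^2/|n|$. Together with (11), this gives $\sum_m|p_{mn}|\le1/2$ whenever $n\notin S$ and $|n|>C'K^2$. By Schur's test, no non-zero vector in the range of $P$ is supported on these indices. Hence

$$N\le|S|+2C'K^2+1\le e^{CK}.\qquad\square$$

**Remark.** Theorems 2 to 4 concern the worst prior on a given space, and the priors used there have very rapidly decreasing variances. Particular priors, such as Wiener measure, can have much better coordinates. One qualitative case remains undecided: we do not know whether a weak Hilbert space that is not isomorphic to a Hilbert space can have a KL basis, in some order, for every prior.
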